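# The Memory Cost of Factorization Bandits for Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed for online influence maximization when activation probabilities factorize into $d$-dimensional influence and susceptibility vectors. Such a model has $O(d|V|)$ parameters, which suggests that node-level statistics should suffice to learn it. We show that this fails already for $d=2$. Around any regular bipartite graph we build a network with a known outer part, an unknown core and a budget of two seeds. For horizons $T\ge |E|^3$, the minimax regret with $s\ge C\log T$ bits of memory is $\tilde\Theta\big(\sqrt{|V|T(1+|E|/s)}\big)$, whether the core has dimension two or is unrestricted.

Dimension one behaves differently on every network. Suppose the unknown probabilities are at most $1/2$ and have bounded sum at each giving node. Then any learner can be replaced by one with $\tilde O(|V|)$ bits, whose regret on each such one-dimensional instance is within a constant factor plus $\tilde O(|V|^2)$. This replacement is not claimed to be computationally efficient.

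**Keywords:** online influence maximization; factorization bandit; memory lower bound; network assortativity; sufficient statistics

## 1 Introduction

In online influence maximization, a learner repeatedly seeds a social network, watches the resulting cascades, and tries to activate as many users as possible [4, 9]. The standard solution, CUCB [17], keeps statistics for every edge. Networks have many more edges than nodes, so a smaller representation is attractive.

Wu, Li, Wang, Chen and Wang [19] proposed one. Motivated by assortative mixing and by the distinction between influence and susceptibility [1, 13], they write each activation probability as $p_{uv}=\theta_u^\top\beta_v$. Their algorithm, IMFB, works with $O(d^2)$ numbers per node. They identify two advantages over edge-level learning: the model shrinks from $|E|$ to $O(d|V|)$ parameters, and an observation on one edge informs the estimates on others.

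A parameter count says how much space the final answer takes. It does not say how much evidence must be kept while that answer is uncertain. In this paper we ask whether a learner can keep only node-level information and still learn as well as one that remembers everything. We give three results.

First, node-level memory can cost a polynomial factor at dimension two. We construct networks, with known edges outside a core, on which an $s$-bit learner pays a factor $\tilde\Omega(\sqrt{|E|/s})$ in regret at horizons $T\ge|E|^3$ (Theorem 1). On dense networks with $s=\tilde O(|V|)$, the factor is $\tilde\Omega(\sqrt{|V|})$. The hard instances consist of two weakly assortative communities, the kind of structure that factorization is meant to capture.

Second, on these networks the bound is tight up to logarithms at every memory size $s\ge C\log T$, and it is attained without using factorization (Theorem 2). Knowing that $d=2$ therefore saves essentially no memory there.

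Third, two is the smallest dimension at which this happens, among instances whose unknown probabilities are at most $1/2$ and have bounded sum at each node. For such instances of dimension one, every learner on every network can be simulated with node-level memory. The loss is a constant factor and an additive $\tilde O(|V|^2)$ (Theorem 3).

## 2 Related Work

Regret bounds for independent cascades with edge-level feedback were developed in [4, 11, 17]. Features were introduced in [16, 18], and latent factors in [19]. These works do not restrict the learner's memory. We know of no earlier memory–regret lower bound for online influence maximization.

Small memory is often enough for learning. Stochastic bandits can be played with a constant number of words [10], and spiked covariance models can be learned in space proportional to the output [12]. Memory does matter for bandits when the number of batches is also limited [8].

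The closest lower bounds are those of Shamir [14], Dagan and Shamir [5], and Srinivas, Woodruff, Xu and Zhou [15]. The first two show that finding one of many nearly uncorrelated signals trades samples against memory. In particular, detecting a weak pairwise correlation at the optimal rate needs quadratic memory [5]. The third gives a square-root trade-off between memory and regret for prediction with experts. Our testing argument is of this type. It uses the reduction from memory to messages between blocks of samples [5], and a conditional-mean inequality in the style of Han, Özgür and Weissman [7]. Our matching algorithm adapts the pooling of experts in [15]. What is new in Theorems 1 and 2 is that $\Theta(|E|)$ competing signals can be realized by two seeds and two latent dimensions, around any regular bipartite graph.

Theorem 3 builds on two classical ideas. Margins are sufficient in multiplicative models for counts [3], and a policy can be averaged over histories without changing its marginal behavior [2, 6]. Margins are not sufficient for Bernoulli edge feedback, however. Our contribution is a way to obtain feedback for which they are sufficient, during adaptive play and without edge-level storage.

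## 3 Method

We first fix the model. We then describe the hard networks and the simulation for dimension one, and compare both with existing solutions.

### 3.1 Problem Setup

#### 3.1.1 Factorized influence maximization

Let $G=(V,E)$ be a directed graph with $|V|\ge2$. In each round, every edge $e$ is live independently with probability $p_e$. A seed set $S$ with $|S|\le K$ activates all nodes reachable from it along live edges. Its expected number of active nodes is $f_P(S)$, where $P=(p_e)$.

The probabilities on a set $E_0\subseteq E$ are unknown, and the others are given. The setting of [19] is $E_0=E$. We write $E_0(u)$ for the unknown edges leaving $u$.

**Definition 1 (Dimension).** An instance has dimension $d$ if there are vectors $\theta_v,\beta_v\in\mathbb R^d$ with $p_{uv}=\theta_u^\top\beta_v$ for all $(u,v)\in E_0$.

**Definition 2 (Light instance).** For $1\le\kappa\le|V|$, an instance is $\kappa$-light if $p_e\le1/2$ on $E_0$ and $\sum_{e\in E_0(u)}p_e\le\kappa$ for every node $u$.

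When $E_0=E$, this sum is the soft degree of [19].

#### 3.1.2 Online learning with bounded memory

In round $t$, a learner $\mathcal A$ chooses $S_t$ and observes the states of all edges leaving active nodes. Its regret is

$$R_{\mathcal A}(T,P)=\sum_{t=1}^T\mathbb E\Big[\max_{|S|\le K}f_P(S)-f_P(S_t)\Big].$$

This is the scaled regret of [19] for an exact oracle.

**Definition 3 ($s$-bit learner).** An $s$-bit learner carries a state in $\{0,1\}^s$ between rounds. Its seed set is a randomized function of the state. Its next state is a randomized function of the state, the seed set and the feedback. These functions may depend on $t$, $T$, $K$, the graph and the known probabilities.

Computation within a round is unrestricted. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(|V|T)$.

### 3.2 A Network with Hidden Assortativity

Let $H$ be a simple $D$-regular bipartite graph with sides $U,W$ of size $n\ge4$, and let $m=nD$. Let $L=2^k$ satisfy $\sqrt m<L\le2\sqrt m$. We give each node $v$ of $H$ a color $\mathrm{col}(v)\in\mathbb F_2^k\setminus\{0\}$. Let $\mu$ be the largest number of edges $uw$ that share the same ordered pair $(\mathrm{col}(u),\mathrm{col}(w))$.

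**Lemma 1.** *There is a coloring with $\mu=O(\log^2n)$. If $H$ is complete, there is one with $\mu=1$.*

Fix such a coloring, and put $\phi_x(v)=(-1)^{\langle x,\mathrm{col}(v)\rangle}$ for $x\in\mathbb F_2^k$. The network $G_H$ has five parts.

- **Core.** Each $v\in U\cup W$ has two copies $v^+,v^-$. Each edge $uw$ of $H$ gives four edges $(u^\sigma,w^{\sigma'})$. These $4m$ edges form $E_0$.
- **Relays.** For each side, color $\xi$ and sign $\sigma$, a relay $(\xi,\sigma)$ points to the copies $v^\sigma$ of all nodes on that side with color $\xi$.
- **Broadcasters.** For each $x\in\mathbb F_2^k$, a node $a_x$ points to the $U$-relays $(\xi,(-1)^{\langle x,\xi\rangle})$. For each $y\in\mathbb F_2^k$, a node $b_y$ points to the $W$-relays $(\xi,-(-1)^{\langle y,\xi\rangle})$.
- **Hubs.** Every $a_x$ points to a hub $z_A$, and every $b_y$ to a hub $z_B$. Each hub points to $J=N_0+2$ private leaves, where $N_0$ counts all nodes other than these leaves.
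- **Gate.** The hub $z_A$ points to a node $g$, which points to every core node.

The edge $(z_A,g)$ has probability $1/2$, and all other known edges have probability $1$. The budget is $K=2$. Since $L\le 2n$ and $L^2\le4m$, we have $|V|=\Theta(n)$ and $|E|=\Theta(m)$.

Call $S(x,y)=\{a_x,b_y\}$ a *regular* seed set. Define

$$F_P(x,y)=\sum_{w\in W}\Big[1-\prod_{u:\,uw\in H}\big(1-p_{u^{\phi_x(u)}\,w^{\phi_y(w)}}\big)\Big].$$

**Lemma 2.** *There is a constant $c_0$, depending only on $G_H$, with $f_P(S(x,y))=c_0+\frac12F_P(x,y)$ for all $P,x,y$. Moreover, every seed set $S$ has a regular replacement $\bar S$, independent of $P$, with $f_P(\bar S)\ge f_P(S)$.*

We now hide two communities in the core. Put $p=1/(4D)$ and let $0<\epsilon\le1/2$. For $\omega=(x^*,y^*)$, give $u^\sigma$ the type $\sigma\phi_{x^*}(u)$ and $w^\sigma$ the type $\sigma\phi_{y^*}(w)$. Let $\psi_e^\omega\in\{\pm1\}$ be the product of the types at the ends of $e$. The instance $P_\omega$ is

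$$p_e=p\,(1+\epsilon\psi_e^\omega),\qquad e\in E_0. \tag{1}$$

Every $u^\sigma$ has soft degree $1/2$, so $P_\omega$ is $1$-light.

The instance also factorizes on *all* edges, with nonnegative vectors in $\mathbb R^2$. A copy $u^\sigma$ of type $\nu$ has $\theta=p(1+\epsilon\nu,\,1-\epsilon\nu)$. A copy $w^\sigma$ has $\beta=(1,0)$ for type $+1$ and $\beta=(0,1)$ for type $-1$. The gate has $\beta_g=(\frac14,\frac14)$. All remaining vectors are $\theta=(1,1)$ and $\beta=(\frac12,\frac12)$.

### 3.3 A Node-Level Solution for One Dimension

We return to an arbitrary network, with $p_{uv}=\theta_u\beta_v$ on $E_0$. The likelihood of Bernoulli feedback contains the factors $1-\theta_u\beta_v$ with edge-dependent exponents, so it does not reduce to node totals. We equalize these exponents by observing each edge until it fails.

**Definition 4 (Packet).** Take successive observations of $E_0(u)$, at least one, until every edge has failed. Let $Y_e$ count the successes of $e$ before its first failure. The vector $(Y_e)_{e\in E_0(u)}$ is a *packet* of $u$. Its *length* is the number of observations used, and its *weight* is $\sum_eY_e$.

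The entries of a packet are independent, with $\Pr[Y_e=j]=(1-p_e)p_e^j$. In particular, $\mathbf 1\{Y_e\ge1\}$ is Bernoulli$(p_e)$.

A *virtual round* simulates a cascade from packets. Each activated node consumes one packet, an unknown edge is live when $Y_e\ge1$, and known edges are sampled with private coins. Let $\Sigma$ record three totals for each node $v$:

- $N_v$, the number of packets it has consumed;
- $O_v$, the sum of all consumed entries on edges leaving $v$;
- $I_v$, the sum of all consumed entries on edges entering $v$.

**Lemma 3 (Node totals suffice).** *For every learner $\mathcal A$ there are distributions $\pi_i(\cdot\mid\Sigma)$, independent of $P$, with the following property. Suppose virtual round $i$ uses $S_i\sim\pi_i(\cdot\mid\Sigma)$ and fresh packets. Then, on every one-dimensional instance with $p_e<1$ on $E_0$, the set $S_i$ has the same law as the $i$-th seed set of $\mathcal A$.*

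Packets must be collected from real cascades, whose activations the learner does not control. Algorithm 1 does this with short queues.

> **Algorithm 1 (Node-level simulation of $\mathcal A$).**
> Put $\rho=5+\lceil\log_2\kappa\rceil$ and $\lambda=\lceil\ln(14|V|T^3)\rceil$. Each node has a queue of capacity $2\lambda+1$ and one packet under construction.
>
> 1. For each node $u$ in turn, seed $\{u\}$ and build packets of $u$ until its queue is full. Set $\Sigma=0$.
> 2. In phase $i=1,2,\dots$:
>    - Draw $S_i\sim\pi_i(\cdot\mid\Sigma)$ and play it for $4\rho$ real rounds.
>    - In these rounds, each active node whose queue is not full adds its observation to its packet under construction. Completed packets join the queue.
>    - Then run one virtual round from $S_i$, consuming the oldest packets, and update $\Sigma$.
> 3. If a needed queue is empty, or a packet's weight exceeds $8\kappa+2\lambda$, abort and play a fixed seed set thereafter.

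### 3.4 Comparison with Existing Solutions

#### 3.4.1 Parameters versus memory

IMFB associates two $d\times d$ matrices and a constant number of $d$-vectors with each node. An implementation that carries only these, in words of $O(\log T)$ bits, has $s=O(d^2|V|\log T)$. Our lower bound applies to it whatever its update rule. An implementation that revisits per-edge records, as a literal reading of equations (3)–(6) of [19] would require, has edge-level memory, like CUCB.

#### 3.4.2 Observing versus retaining

In $G_H$, a regular seed set reveals the whole core whenever the gate opens. Under (1), a round has only $O(n)$ live core edges in expectation, so its feedback typically fits in node-level memory. The difficulty is to accumulate evidence about $\Theta(m)$ candidate partitions over many rounds.

## 4 Regret Analysis

**Theorem 1 (Lower bound).** *Let $T\ge m^3$ and $s\ge1$. For every $s$-bit learner $\mathcal A$ on $G_H$, there is a $1$-light instance $P$, with nonnegative two-dimensional factors on all edges, such that*

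$$R_{\mathcal A}(T,P)\ge\frac1{12800}\sqrt{nT\,\max\Big\{1,\frac{m}{\mu s}\Big\}}.$$

**Proof sketch of Theorem 1.** Under $P_\omega$, a learner that cannot locate $\omega$ loses order $n\epsilon$ per round. The vectors $\psi^\omega$ are nearly isotropic in $4m$ dimensions, and an $s$-bit state retains evidence in only about $s$ directions. Hence $\epsilon\asymp\sqrt{D/(\mu sT)}$ stays undetected. Complete proofs of all results are in the supplement.

**Theorem 2 (Matching upper bound).** *There is an absolute constant $C$ such that, for $T\ge m^3$ and $s\ge C\log T$, some $s$-bit learner $\mathcal A$ on $G_H$ satisfies*

$$R_{\mathcal A}(T,P)=O\Big(\sqrt{nT\log n\,\big(1+\tfrac{m\log T}{s}\big)}\Big)$$

*for every assignment of probabilities to the core.*

**Proof sketch of Theorem 2.** Each opening of the gate gives an unbiased score for every regular seed set. The learner scores as many sets as fit in memory, rotates through them in doubling epochs, and plays the latest winner.

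**Theorem 3 (Dimension one).** *Fix any network, unknown edge set $E_0$, budget $K\ge1$, horizon $T$ and bound $\kappa$. For every learner $\mathcal A$ there is a learner $\mathcal A'$ with $O(\kappa|V|\log^3(|V|T))$ bits such that, on every $\kappa$-light instance $P$ of dimension one,*

$$R_{\mathcal A'}(T,P)\le4\rho\,R_{\mathcal A}(T,P)+O\big(\rho|V|^2\log(|V|T)\big),\qquad \rho=5+\lceil\log_2\kappa\rceil .$$

**Proof sketch of Theorem 3.** Real and virtual cascades from the same seeds activate a node with the same probability. Repeating each seed set $4\rho$ times therefore supplies packets faster than they are consumed, even at rarely activated nodes. Lemma 3 then transfers the regret of $\mathcal A$.

**Analysis of Theorems 1–3.** For every $d\ge2$, and under the conditions of Theorem 2, the minimax regret of $s$-bit learners on $G_H$ is

$$\tilde\Theta\Big(\sqrt{\lvert V\rvert\,T\,(1+\lvert E\rvert/s)}\Big).$$

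The same rate holds with no factorization. For complete $H$ and $T\ge m^3$, the three theorems give the following rates.

| Core | $\tilde\Theta(n)$ bits | $\tilde\Theta(n^2)$ bits |
|---|---|---|
| Dimension one, $1$-light | $\tilde O(\sqrt{nT})$ | $\tilde O(\sqrt{nT})$ |
| Dimension two, $1$-light | $\tilde\Theta(n\sqrt T)$ | $\tilde\Theta(\sqrt{nT})$ |
| Unrestricted | $\tilde\Theta(n\sqrt T)$ | $\tilde\Theta(\sqrt{nT})$ |

Thus Theorem 3 has no analogue at dimension two. On this network, a node-level implementation of IMFB with $d\ge2$ has worst-case regret $\Omega(n\sqrt{T/\log T}/d)$, and so does every other learner of its size.

The separation concerns the class in which the edges outside the core have the stated values. It is not a separation for the worst case over all probabilities on the graph. We neither use nor contradict the worst-case regret bound stated in [19].

## 5 Conclusions & Future Work

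We determined how far the small model size of factorization bandits can be turned into small memory. For light instances of dimension one, node-level memory costs a constant factor and a lower-order term on every network. At dimension two, there are networks on which nearly optimal regret requires nearly as much memory as there are edges.

Three questions remain. The first is whether node-level memory can attain the worst-case minimax regret when all edges are unknown. The second is whether Theorem 3 holds without lightness. The third is for which learners the distributions $\pi_i$ can be sampled efficiently.

## 6 Supplement

### 6.1 Proof of Theorem 1 and related lemmas

Let $\omega$ be uniform on $\mathbb F_2^k\times\mathbb F_2^k$. Write $\mathbb P_\omega$ for probability under (1), and $\mathbb P_0$ for probability when all core edges have probability $p$. The symbol $\mathbb E_\omega$ denotes the average over $\omega$.

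**Proof of Theorem 1.**

*Step 1: from indistinguishability to regret.* For a regular set, define

$$\Gamma_\omega(x,y)=\frac1m\sum_{uw\in H}\phi_x(u)\phi_{x^*}(u)\phi_y(w)\phi_{y^*}(w)\in[-1,1].$$

Then $\Gamma_\omega(x^*,y^*)=1$. Colors are nonzero, so $\mathbb E_\omega\Gamma_\omega(x,y)=0$ for each fixed $(x,y)$.

Expand each product in $F_{P_\omega}$ as a function of $\epsilon$. Its second derivative has absolute value at most $D^2p^2=1/16$. Hence

$$F_{P_\omega}(x,y)=n\big(1-(1-p)^D\big)+\epsilon\,pm\,(1-p)^{D-1}\Gamma_\omega(x,y)+r,\qquad |r|\le \frac{n\epsilon^2}{32}.$$

Here $pm=n/4$ and $(1-p)^{D-1}\ge3/4$. By Lemma 2, the regret in round $t$ is at least

$$\frac{n\epsilon}{32}\Big(3\big(1-\Gamma_\omega(\bar S_t)\big)-\epsilon\Big). \tag{2}$$

Suppose that, for every $t\le T$, the laws of $S_t$ satisfy

$$\mathbb E_\omega\,\mathrm{TV}\big(\mathbb P_\omega^{S_t},\mathbb P_0^{S_t}\big)\le1/4. \tag{3}$$

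The law of $\bar S_t$ under $\mathbb P_0$ does not depend on $\omega$, so there $\Gamma_\omega(\bar S_t)$ averages to zero. By (3), its average under $\mathbb P_\omega$ is at most $1/2$. Since $\epsilon\le1/2$, (2) gives

$$\mathbb E_\omega R_{\mathcal A}(T,P_\omega)\ge nT\epsilon/32. \tag{4}$$

It remains to choose $\epsilon$ so that (3) holds. The feedback is determined by the seed set, the core edge states and the gate edge, whose law is fixed. We may therefore view every state update as a randomized function of the old state and all core edge states.

*Step 2: arbitrary memory.* Take $\epsilon=1/(10\sqrt{nT})$. The $\chi^2$-divergence between the laws of all core samples in $T$ rounds is

$$\Big(1+\frac{\epsilon^2p}{1-p}\Big)^{4mT}-1\le e^{4nT\epsilon^2/3}-1<0.014.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, condition (3) holds. Then (4) gives regret at least $\sqrt{nT}/320$. This proves the theorem when $s\ge m$.

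*Step 3: $s<m$.* Take

$$\epsilon=\frac1{400}\sqrt{\frac D{\mu sT}},\qquad \ell=4Ds.$$

Because $T\ge m^3$ and $m\ge4$, we have $m\epsilon\le1$, $6ms\epsilon^2\le1$ and $\ell\le T$.

Fix $t$. Divide the preceding rounds into at most $2T/\ell$ blocks of length $\ell$, padding the last with unused samples. The states at the ends of the blocks form a Markov chain, and $S_t$ is a randomized function of the last state.

Let $\Xi_\omega$ be the sum, along this chain, of the $\chi^2$-divergences of the transitions under $\mathbb P_\omega$ from those under $\mathbb P_0$. Lemma 4 below applies to each block and each value of the preceding state. The law of that state under $\mathbb P_0$ does not depend on $\omega$, so

$$\mathbb E_\omega\mathbb E_0\,\Xi_\omega\le\frac{2T}\ell\cdot250\mu\epsilon^2s^2=\frac{125\mu\epsilon^2sT}D\le10^{-3}.$$

Apply Lemma 5 with $v=0.01$, followed by Markov's inequality. The left side of (3) is at most $0.1+\sqrt{e^{0.01}-1}<1/4$. Now (4) gives regret at least $\frac1{12800}\sqrt{nTm/(\mu s)}$ for some $\omega$. Together with Step 2, this proves the theorem. ∎

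**Lemma 4 (One block).** *Let $X$ consist of $\ell=4Ds$ independent samples of the core. Let $M$ be a randomized function of $X$, chosen independently of $\omega$, with at most $2^s$ values. If $m\epsilon\le1$ and $6ms\epsilon^2\le1$, then*

$$\mathbb E_\omega\,\chi^2(\mathbb P_\omega^M\,\|\,\mathbb P_0^M)\le250\mu\epsilon^2s^2.$$

*Proof.* Put $Z_e=\sum_{j\le\ell}(X_{e,j}-p)$ and $\zeta=\mathbb E_0[Z\mid M]$.

We first bound $\zeta$. Let $\nu$ be a unit vector. Since $e^z-1-z\le z^2$ for $|z|\le1$,

$$\mathbb E_0e^{\langle\nu,Z\rangle}\le e^{\ell p}=e^s.$$

Let $q(j)=\mathbb P_0[M=j]$. For $q(j)>0$, Jensen's inequality on the event $\{M=j\}$ gives $\langle\nu,\zeta(j)\rangle\le s+\ln(1/q(j))$. Maximizing over $\nu$ yields $\|\zeta\|\le s+\ln(1/q(M))$. Also,

$$\mathbb P_0[\ln(1/q(M))>s+z]\le2^se^{-s-z}\le e^{-z}.$$

Thus $\|\zeta\|$ is stochastically dominated by $2s$ plus a standard exponential variable, and

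$$\mathbb E_0\|\zeta\|^2\le4s^2+4s+2\le10s^2. \tag{5}$$

Next, group the core edges by their ordered color pair. Each group has at most $4\mu$ edges. Within a group, the functions $\omega\mapsto\psi_e^\omega$ agree up to sign. Across groups they are distinct characters up to sign, hence orthonormal. Cauchy–Schwarz within each group gives

$$\mathbb E_\omega\langle\psi^\omega,\zeta\rangle^2\le4\mu\|\zeta\|^2. \tag{6}$$

Finally, the likelihood ratio of $X$ is

$$\Lambda_\omega=\prod_{e,j}\Big(1+\frac{\epsilon\psi_e^\omega(X_{e,j}-p)}{1-p}\Big)=1+\frac\epsilon{1-p}\langle\psi^\omega,Z\rangle+\mathcal R_\omega .$$

Under $\mathbb P_0$, the random terms in the product are independent and centered. Their variances sum to $v=4ms\epsilon^2/(1-p)\le6ms\epsilon^2\le1$. Products over distinct index sets are orthogonal, so

$$\mathbb E_0\mathcal R_\omega^2\le e^v-1-v\le v^2\le36s^2\epsilon^2.$$

The divergence equals $\mathbb E_0(\mathbb E_0[\Lambda_\omega\mid M]-1)^2$. By (5), (6) and $p\le1/4$, its average over $\omega$ is at most

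$$2\cdot\tfrac{16}9\epsilon^2\cdot40\mu s^2+72s^2\epsilon^2\le250\mu\epsilon^2s^2.\qquad∎$$

The next lemma is a standard stopping argument.

**Lemma 5 (Combining blocks).** *Let $\mathbb Q\ll\mathbb P$ be laws of a finite sequence of finite-valued variables. Let $\Delta_i$ be the $\chi^2$-divergence of the $i$-th conditional law under $\mathbb Q$ from that under $\mathbb P$, and let $\Xi=\sum_i\Delta_i$. For every $v>0$,*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb P[\Xi>v]+\sqrt{e^v-1}.$$

*Proof.* Let $\Lambda_i$ be the conditional likelihood ratios and $\Lambda=\prod_i\Lambda_i$. Let $\Lambda'$ be the product over those $i$ with $\Delta_1+\dots+\Delta_i\le v$. This condition is determined before step $i$, so $\mathbb E_{\mathbb P}\Lambda'=1$.

Given the past, $\Lambda_i^2$ has mean $1+\Delta_i\le e^{\Delta_i}$. The retained $\Delta_i$ sum to at most $v$, so $\mathbb E_{\mathbb P}(\Lambda')^2\le e^v$. Since $\Lambda=\Lambda'$ on $\{\Xi\le v\}$,

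$$\mathrm{TV}=\mathbb E_{\mathbb P}(1-\Lambda)_+\le\mathbb P[\Xi>v]+\mathbb E_{\mathbb P}|1-\Lambda'|\le\mathbb P[\Xi>v]+\sqrt{e^v-1}.\qquad∎$$

**Proof of Lemma 1.** There are $q=L-1$ colors, with $D\le q\le2n$ and $m\le4q^2$. If $H$ is complete, then $q\ge n$, and distinct colors on each side give $\mu=1$.

Otherwise put $r=24\lceil\log_2n\rceil$. We use this form of Chernoff's bound: a sum of independent $[0,1]$-valued variables with mean at most $z/6$ reaches $z$ with probability at most $2^{-z}$.

Color $U$ uniformly at random. A given $w$ has at least $r$ neighbors of a given color with probability at most $n^{-24}$. A given color occurs at least $rn/q$ times with probability at most $n^{-12}$. By a union bound, we can fix a coloring of $U$ for which none of these events occurs.

Now color $W$ uniformly at random. For a given color pair, the number of edges divided by $r$ is a sum of independent $[0,1]$-valued variables with mean at most $m/q^2\le4$. It reaches $r$ with probability at most $n^{-24}$. A union bound over $q^2$ pairs gives a coloring with $\mu\le r^2$. ∎

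**Proof of Lemma 2.** A regular set always activates its two seeds, both hubs, $2J$ leaves and $2(L-1)$ relays. If the gate opens, it also activates $g$ and the whole core. Otherwise the active core nodes are the $n$ nodes $u^{\phi_x(u)}$, the $n$ nodes $w^{-\phi_y(w)}$, and those $w^{\phi_y(w)}$ reached by a live core edge. The last group has expected size $F_P(x,y)$, which proves the formula.

If $S$ misses $\{z_A\}\cup\{a_x\}_x$ or misses $\{z_B\}\cup\{b_y\}_y$, one hub stays inactive. Its spread is then at most $N_0+J+2=2J$, and any regular set is at least as good. Otherwise $S$ contains one node from each group. Replacing $z_A$ by $a_0$ and $z_B$ by $b_0$, where they occur, can only enlarge the active set. ∎

### 6.2 Proof of Theorem 2

The learner plays only regular sets. Call a round *open* if $(z_A,g)$ is live. Rounds are open independently with probability $1/2$, and an open round reveals the whole core.

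In an open round, the *score* of $(x,y)$ is the number of $w\in W$ for which some edge $(u^{\phi_x(u)},w^{\phi_y(w)})$ is live. This is a sum of $n$ independent indicators with mean $F_P(x,y)$.

Partition the $L^2$ regular sets into $B$ groups, each small enough that its score counters fit in $s/2$ bits. A counter needs $O(\log T)$ bits, so we can take

$$B\le\min\{4m,\ 1+O(m\log T/s)\}.$$

In epoch $r=0,1,\dots$, each group in turn is scored on $2^r$ open rounds. The learner remembers the best total score of the current epoch and the set that achieved it. It plays the winner of the last completed epoch, or an arbitrary regular set before there is one. This bookkeeping takes $O(\log T)$ further bits.

Condition on which rounds are open; this is independent of the core samples. Consider a round preceded by $j$ open rounds. If $j<B$, its regret is at most $n/2$. Otherwise the last completed epoch $r$ satisfies $2^r>j/(4B)$.

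Each average score in that epoch is sub-Gaussian with variance proxy $n/2^{r+2}$. The expected largest absolute error over the $L^2$ sets is therefore at most

$$\sqrt{n\ln(2L^2)/2^{r+1}}\le\sqrt{2Bn\ln(2L^2)/j}.$$

By Lemma 2, the winner's regret is at most this largest error. Each value of $j$ lasts at most two rounds in expectation. Summing gives

$$R_{\mathcal A}(T,P)\le Bn+4\sqrt{2BnT\ln(2L^2)}.$$

Since $Bn\le4mn\le T$, the first term is at most $\sqrt{BnT}$. ∎

### 6.3 Proof of Theorem 3 and related lemmas

**Proof of Theorem 3.** If $T<2\lambda+1$, any fixed seed set meets the bound. Otherwise let $\mathcal A'$ be Algorithm 1.

*Memory.* Store a packet as a list of edges with multiplicities. For a packet under construction, also store the number of observations taken. An edge has not yet failed exactly when its multiplicity equals that number.

Each node holds at most $2\lambda+2$ lists, each with at most $8\kappa+2\lambda$ entries of $O(\log|V|)$ bits. The totals $\Sigma$, the current seed set and the counters take $O(|V|\log(|V|T))$ bits. The sum is $O(\kappa|V|\log^3(|V|T))$.

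*An ideal process.* Give each node $u$ an independent infinite tape of independent samples of $E_0(u)$. When a real observation of $u$ is used to build a packet, take it from the next unread tape entry. Use separate fresh samples for all other observations. Whether an entry is read is decided before its value is seen, so the real cascades have their correct law.

Cutting a tape into successive packets gives independent, identically distributed packets. In the ideal process we never abort: a missing packet is completed by reading further along the tape, at no cost in rounds. Run this process for $T$ phases. It agrees with $\mathcal A'$ until an abort or the end of the horizon, and it touches at most $3T$ packets per node.

The virtual run consumes each tape's packets in order. It is thus a function of the tapes and private coins alone, and does not depend on when packets arrive. By Lemma 3,

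$$\sum_{i=1}^T\mathbb E\Big[\max_Sf_P(S)-f_P(S_i)\Big]=R_{\mathcal A}(T,P). \tag{7}$$

*Four tail bounds.* Fix a node $u$. Let $q_i$ be the probability that a cascade from $S_i$ activates $u$. Let $\delta_i$ indicate that virtual round $i$ activates $u$, and let $\eta_i$ count its real activations in phase $i$. For an interval $\mathcal I\subseteq\{1,\dots,T\}$, put $Q_{\mathcal I}=\sum_{i\in\mathcal I}q_i$. Each of the following statements fails with probability at most $e^{-\lambda}$.

- **(a)** For a fixed interval, $\sum_{i\in\mathcal I}\delta_i\le2Q_{\mathcal I}+\lambda$.
- **(b)** For a fixed interval, $\sum_{i\in\mathcal I}\eta_i\ge2\rho Q_{\mathcal I}-\lambda$.
- **(c)** A fixed run of $r$ consecutive packets has total length at most $\rho r+2\lambda$.
- **(d)** A fixed packet has weight at most $8\kappa+2\lambda$.

For (a), condition on $S_i$ and the earlier *virtual* rounds only. Then $\delta_i$ is Bernoulli$(q_i)$, so $e^{\delta_i-2q_i}$ has conditional mean at most one.

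For (b), condition on $S_i$ and everything read before phase $i$. Then $\eta_i$ is binomial with parameters $4\rho$ and $q_i$, so $e^{2\rho q_i-\eta_i}$ has conditional mean at most one. In both cases, multiply over $\mathcal I$ and apply Markov's inequality. The two arguments use different filtrations, and no independence between them is needed.

For (c), the length $\tau=1+\max_eY_e$ of a packet satisfies, for integers $j\ge0$,

$$\Pr[\tau>\rho-4+j]\le\sum_{e\in E_0(u)}p_e^{\rho-4+j}\le\kappa\,2^{-(\rho-5+j)}\le2^{-j}.$$

(If $E_0(u)$ is empty, $\tau=1$.) Hence

$$\mathbb Ee^{\tau/2}\le e^{(\rho-4)/2}\sum_{j\ge1}2^{-j}e^{j/2}\le e^{\rho/2}.$$

Independence of the packets and Markov's inequality give (c).

For (d), $p_e\le1/2$ gives $\mathbb Ee^{Y_e/2}=(1-p_e)/(1-p_e\sqrt e)\le e^{4p_e}$. Multiply over $E_0(u)$ and apply Markov's inequality.

There are at most $14T^2$ such statements per node. All of them hold together with probability at least $1-1/T$. Call this event $\mathcal G$.

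*No abort on $\mathcal G$.* Statement (d) excludes overweight packets. Suppose the first empty queue is met at node $u$ in virtual round $j$.

Let $i_0$ be the last phase up to $j$ in which this queue was full after the real rounds. Phase 1 has this property and phase $j$ does not, so $1\le i_0<j$. Put $\mathcal I=\{i_0+1,\dots,j\}$, and let $r$ be the number of packets of $u$ completed in these phases.

Queues only grow during real rounds. Thus the queue was never full during the real rounds of $\mathcal I$, and every activation of $u$ in them was used. These observations lie within $r+1$ consecutive packets. By (b) and (c),

$$2\rho Q_{\mathcal I}-\lambda\le\rho(r+1)+2\lambda,\qquad\text{so}\qquad 2Q_{\mathcal I}<r+1+\lambda.$$

On the other hand, the queue is empty in round $j$, and $\delta_{i_0}\le1=\delta_j$. By (a),

$$2\lambda+1+r=\sum_{i=i_0}^{j-1}\delta_i\le\sum_{i\in\mathcal I}\delta_i\le2Q_{\mathcal I}+\lambda<r+1+2\lambda.$$

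This is a contradiction.

*Regret.* On $\mathcal G$, statement (c) bounds initialization by $|V|(\rho(2\lambda+1)+2\lambda)$ rounds, each with regret at most $|V|$. Afterwards each $S_i$ is played at most $4\rho$ times. Per-round regrets are nonnegative, so by (7) these rounds contribute at most $4\rho R_{\mathcal A}(T,P)$ in expectation. The complement of $\mathcal G$ contributes at most $|V|$. ∎

**Proof of Lemma 3.** Run $\mathcal A$ in virtual rounds, showing it only the live or dead states of the observed edges. This feedback has the same law as real feedback.

Let $h$ be a consistent record of the first $i-1$ rounds, listing the seed sets, the consumed packets and the observed states of known edges. Let $w(h)$ be the product of the learner's conditional probabilities for those seed sets and the probabilities of those known edge states. It does not depend on the unknown probabilities. With the convention $0^0=1$,

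$$\Pr\nolimits_P[h]=w(h)\prod_{v\in V}\Big[\theta_v^{O_v}\,\beta_v^{I_v}\prod_{e\in E_0(v)}(1-p_e)^{N_v}\Big].$$

The product over $v$ depends on $h$ only through $\Sigma$. Each value of $\Sigma$ arises from finitely many records of this length. Conditional on any value of positive probability, the record therefore has law proportional to $w(h)$, whatever $P$ is.

Define

$$\pi_i(S\mid\Sigma)=\frac{\sum_{h:\,\Sigma(h)=\Sigma}w(h)\,\Pr[\mathcal A\text{ plays }S\mid h]}{\sum_{h:\,\Sigma(h)=\Sigma}w(h)},$$

and choose it arbitrarily when the denominator vanishes. This is the conditional law of the $i$-th seed set of $\mathcal A$ given $\Sigma$.

Compare the run of $\mathcal A$ with the run that uses the distributions $\pi_i$. If $\Sigma$ has the same law in both before round $i$, then so does the pair $(\Sigma,S_i)$. Given the past and $S_i$, the law of the increment of $\Sigma$ depends only on $S_i$ and $P$. Hence $\Sigma$ has the same law in both runs after round $i$. Induction from $\Sigma=0$ completes the proof. ∎
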